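# Synchronization Cost of Federated Online Monitoring with Polynomial Trends: Matching Bounds for Rank at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated online monitoring, a server selects $M$ of $N$ units in each of $T$ trials while the observations stay with the units. The FCOM algorithm of Kosolwattana et al. is reported to reach regret $O(\sqrt T\ln T)$ with $O(\ln T)$ model uploads, in addition to scores sent in every trial. We determine how far communication can be reduced in the model of its Alzheimer's disease study. There the mean rewards are polynomials in time of degree less than $p$, spanning a space of dimension at most $K$.

Fix $N>M$, $p\ge2$ and $K\ge3$, and assume bounded means and Gaussian noise. For large $T$ and $\ln T\le\rho\le\sqrt T$, the worst-case expected number of synchronizations needed to guarantee expected regret $\rho\sqrt T$ is
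$$\frac{\lceil (N-M)/2\rceil}{\ln\frac{2p}{2p-1}}\;\ln\frac{\ln T}{\ln\rho}+O(1).$$
The lower bound allows reward-dependent triggers and messages of any size. The matching protocol sends no scores and ignores the low rank. For $K\le2$ our leading terms differ by the factor $\lceil (N-M)/2\rceil$.

## I. Introduction

A clinic that can examine only some of its patients must decide whom to see while it is still learning how each of them declines. When the records are held locally, every revision of the schedule in the light of new measurements requires communication.

Kosolwattana, Wang, Al Kontar and Lin [1] proposed FCOM for this problem. It models the rewards of $N$ units through $K$ shared representative models with $p$ features, and it uploads statistics when a determinant has grown enough. The stated guarantees are regret $O(NK\sqrt T\ln T)$ and communication $O(NKp\ln T)$.

These guarantees leave two matters open. First, the units also send scores in every trial, and these are not counted. A real-valued score can encode all of a unit's data, so a lower bound is meaningful only if every upload counts. Second, the features in the case study of [1] are powers of time. This suggests that fewer updates might suffice, but polynomials extrapolate badly, and a unit that is rightly ignored today may become urgent later.

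We count every trial in which anything is uploaded. All our results concern bounded polynomial means with $p\ge2$, Gaussian noise, fixed $N,M,p$ and large $T$. The contributions are as follows.

- We give a protocol with regret at most $\sqrt T\ln T$ and $O(\ln\ln T)$ synchronizations, with no messages in between.
- For $K\ge3$, we prove that no event-triggered protocol saves more than an additive constant over it. This holds at every regret level from $\sqrt T\ln T$ to $T$.
- For $K\ge 3$, the optimal coefficient is therefore $\lceil (N-M)/2\rceil/\ln\frac{2p}{2p-1}$, which is of order $(N-M)p$. In the worst case, rank three is as expensive as no shared structure.
- At regret $\sqrt T\ln T$, order $\ln\ln T$ synchronizations are necessary even for $K=1$.

## II. Related work

### A. Online monitoring

The low-rank monitoring model was studied with centralized data in [2] and with distributed data in [1]. The analysis of FCOM gives upper bounds only. Bandits with smooth or piecewise polynomial time trends are treated in [3]–[5], where the learner sees each reward at once and communication is not constrained.

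### B. Federated and batched online learning

Determinant triggers originate in rarely switching linear bandits [6] and give $O(\ln T)$ communication in federated linear bandits [7]–[9]. The communication lower bounds in [7], [9] do not grow with $T$.

The closest results concern batches. For stationary arms, about $\log_2\ln T$ batches are necessary and sufficient for near-optimal regret, for any fixed number of arms [10], [11]. For linear rewards, order $\ln\ln T$ batches suffice with i.i.d. features [12], [13]. Arbitrary features require nearly $\ln T$ policy switches [12], and polynomially many batches on a fixed grid [14].

These results do not decide the polynomial case, whose features are neither i.i.d. nor arbitrary. Batch lower bounds also do not cover event triggers, because a unit's silence informs the server in every trial.

Several of our tools are borrowed. The doubly exponential time grid follows [10], [11], and accepting and rejecting units follows top-$M$ identification [15]. The rectangle identity behind Lemma 2 is the cut-and-paste property from communication complexity [16]. Geometrically growing signals appear in the lower bounds of [12], [17].

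## III. Method

### A. Problem statement

Fix $N>M\ge1$ and $p\ge2$, and let $x(s)=(1,s,\dots,s^{p-1})^\top$. Trial $t$ takes place at time $t/T$. Unit $i$ has mean reward
$$\mu_i(s)=x(s)^\top Qc_i,\qquad Q\in\mathbb R^{p\times K},\quad c_i\in\mathbb R^K,\quad \|\mu_i\|\le1,$$
where $\|\cdot\|$ is the supremum norm on $[0,1]$. Both $Q$ and the $c_i$ are unknown. Let $\mathcal M_K$ be the class of these instances.

In trial $t$ the server selects a set $\mathscr A_t$ of $M$ units. Each selected unit privately observes $y_{it}=\mu_i(t/T)+\epsilon_{it}$, with independent standard normal noise. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{|S|=M}\sum_{i\in S}\mu_i(t/T)-\sum_{i\in\mathscr A_t}\mu_i(t/T)\Big).$$

A *protocol* obeys the following rules, with a random seed shared by all parties.

1. The server chooses $\mathscr A_t$ from $t$, the seed and the record of earlier synchronizations.
2. After any trial, any unit may call a synchronization. Its decision may depend on its own observations and on everything the server knows.
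3. A synchronization reveals all observations made so far to all parties.

Let $C(T)$ be the number of synchronizations. Any scheme in which the server selects the units can be simulated in this model, with $C(T)$ at most its number of uploads. Define
$$C_K^*(T,\rho)=\inf\Big\{\sup_{\mathcal M_K}\mathbb E\,C(T)\ :\ \sup_{\mathcal M_K}\mathbb E\,R(T)\le\rho\sqrt T\Big\},$$
where the infimum is over protocols, and put
$$D=\Big\lceil\frac{N-M}2\Big\rceil,\qquad \gamma=\frac{2p}{2p-1},\qquad \Lambda=\log_\gamma\frac{\ln T}{\ln\rho}.$$

Throughout, $\ln T\le\rho\le\sqrt T$ and $T\ge T_0(N,p)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$ and $p$.

### B. A scheduled monitoring protocol

**1) Estimation.** For each unit, let $A_i=I+\sum x(t/T)x(t/T)^\top$ and $b_i=\sum x(t/T)y_{it}$. The sums run over the $n_i$ observations that unit $i$ made up to the latest synchronization.

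Let $B$ be the largest Euclidean norm of the coefficient vector of a polynomial $f$ of degree less than $p$ with $\|f\|\le1$. Set $\alpha=B+\sqrt{p\ln(NT(1+pT))}$. We use the rescaled means, estimates and widths
$$m_i=\frac{\sqrt T}{\alpha}\mu_i,\qquad \hat m_i=\frac{\sqrt T}{\alpha}x^\top A_i^{-1}b_i,\qquad w_i=\sqrt{T\,x^\top A_i^{-1}x}.$$
Also write $\nu_i=(1+n_i)/T$ and $X_{ij}=\|m_i-m_j\|$. During every trial, $\nu_i\le1$.

**Lemma 1.**

(a) With probability at least $1-1/T$, we have $|\hat m_i-m_i|\le w_i$ on $[0,1]$ for all units throughout the run.

(b) Always $\nu_i^{-1/2}\le w_i\le\min\{\sqrt{pT},\,O(\nu_i^{-p})\}$.

(c) If $n\ge4p$ of the observations in $A_i$ were made in an interval $J\subseteq[0,1]$, then $w_i=O\big(|J|^{p-1}(T/n)^{p-1/2}\big)$ on $J$.

All proofs are in the Appendix. We call the event in (a) the *good event*.

**2) Monitoring strategy design.** At a given time, let $U_i=\hat m_i+2w_i$ and $L_i=\hat m_i-2w_i$. Unit $i$ is

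- *rejected* if at least $M$ units $j$ have $L_j>U_i$;
- *accepted* if at least $N-M$ units $j$ have $U_j<L_i$;
- *undecided* otherwise.

A set of $M$ units is *admissible* if it contains all accepted units and no rejected unit. Let $W(s)$ be the largest width of an undecided unit at time $s$, or zero if there is none.

**Proposition 1.** Assume the good event, and let $S$ be an optimal set at time $s$.

(a) Every unit that is not rejected lies in an admissible set. Every admissible set has regret at most $12M\alpha W(s)/\sqrt T$ at time $s$.

(b) If $i$ is an undecided unit of largest width, there is a unit $j$ such that exactly one of $i,j$ lies in $S$ and $|m_i(s)-m_j(s)|\le6w_i(s)$.

(c) If $X_{ij}\le\nu_i^{-1/2}$ for some $j\in S$, possibly $j=i$, then $i$ is not rejected.

**3) Synchronization.** Group the trials into *cycles* of $N$ trials, each of duration $h=N/T$.

> **Algorithm 1.** Set $r=\rho^{1/3}$ and start a counter at zero. For each cycle, with starting time $s$:
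>
> 1. Classify the units at time $s$.
> 2. In the $i$-th trial of the cycle, monitor an admissible set. It must contain unit $i$ unless $i$ is rejected.
> 3. Add $hW(s)$ to the counter.
> 4. If the counter is at least $r$, synchronize and reset it.
>
> If no suitable set exists, or fewer than $N$ trials remain, select arbitrarily.

At a synchronization each unit uploads the $p$ numbers $b_i$, and the server broadcasts the estimates. These determine the schedule and the time of the next synchronization, so no other messages are needed.

### C. Regret and communication analysis

**Theorem 1.** Under the assumptions of Section III-A, on every instance of any rank, Algorithm 1 satisfies
$$\mathbb E\,R(T)\le\rho\sqrt T,\qquad \mathbb E\,C(T)\le D\Lambda+O(1).$$

The converse rests on the next lemma, which says that two tied units cannot stay silent for long.

**Lemma 2.** Consider instances indexed by $(\theta,\theta')\in[0,1]^2$. Units 1 and 2 have means $\phi+\theta f$ and $\phi+\theta'f$, and all other means are fixed. Assume that in the trials $t_0<t\le t_1$:

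- $f\ge0$;
- a fixed set $S_0$ of $M-1$ other units has means at least those of units 1 and 2;
- the remaining units have means at most those of units 1 and 2.

Let a protocol have expected regret at most $R_0$ on all these instances. Put
$$V=\sum_{t_0<t\le t_1}f(t/T),\qquad \mathcal I=\sup_\theta\ \mathbb E_{\theta,\theta}\sum_{t\le t_0}|\mathscr A_t\cap\{1,2\}|\,f(t/T)^2 .$$
Let $Z$ be the event that none of the trials $t_0<t\le t_1$ is followed by a synchronization. Then
$$\int_0^1\mathbb P_{\theta,\theta}(Z)\,d\theta\le4\Big(\frac{R_0(1+\sqrt{\mathcal I})}{V}\Big)^{1/4}.$$

**Theorem 2.** Under the assumptions of Section III-A:

(a) A protocol with expected regret at most $\rho\sqrt T$ on $\mathcal M_3$ has $\mathbb E\,C(T)\ge D\Lambda-O(1)$ on some instance of $\mathcal M_2$.

(b) A protocol with expected regret at most $\rho\sqrt T$ on $\mathcal M_1$ has $\mathbb E\,C(T)\ge\Lambda-O(1)$ on some instance of $\mathcal M_1$.

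Together with Theorem 1, this gives
$$C^*_K(T,\rho)=D\Lambda+O(1)\qquad\text{for every }K\ge3.$$

The formula has three features, which we explain informally.

*The base $\gamma$ comes from extrapolation.* Data from an interval of length $d$ predict with error about $d'^{\,p-1}/(d^{\,p-1/2}\sqrt T)$ at distance $d'$. A tie can thus be left alone until $d'^{\,p}\approx\rho\,d^{\,p-1/2}$.

*The factor $D$ counts new ties.* The first tie at the selection boundary teaches the server about $M+1$ units. Each later tie needs two units that have not yet been studied.

*The rank is absent because errors are amplified.* A unit with a much larger membership coefficient magnifies what is still unknown about the representative models.

At regret $\sqrt T\ln T$, the communication in the polynomial model therefore improves from the $\ln T$ of [1] to $\ln\ln T$, and no further. Regret $T^{1/2+\varepsilon}$ costs $D\log_\gamma(1/\varepsilon)+O(1)$ synchronizations when $K\ge3$.

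For the dimensions of the case study in [1], $N=100$ and $p=6$, the coefficient $D/\ln\gamma$ is about 391 when $M=33$ and 195 when $M=66$. We have not optimized $T_0$ or the additive constant, and we claim no practical gain at that study's horizon.

## IV. Conclusions & future work

For bounded polynomial trends with $p\ge2$, Gaussian noise and $K\ge3$, we found the worst-case synchronization cost of monitoring up to an additive constant depending on $N$ and $p$. Neither reward-dependent triggers nor the shared representation lowers its leading term. The exact coefficient for $K\le2$ remains open in general. So do the size of the additive constant and the exact number of individual uploads, which our bounds determine only within a factor $N$.

## Appendix

### A. Proof of Lemma 1

(a) We use Theorem 2 of [6]. It concerns ridge regression with penalty 1, 1-sub-Gaussian noise, predictable features of squared norm at most $p$ and a parameter of norm at most $B$. With probability $1-\delta$, at all times $t$, the estimation error in the design norm is at most $B+\sqrt{p\ln((1+tp)/\delta)}$. Apply it to each unit with $\delta=1/(NT)$ and use Cauchy–Schwarz.

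We need two facts about a polynomial $f$ of degree less than $p$ on an interval $J$. The Remez inequality [18] states that for measurable $Y\subseteq J$,
$$\sup_J|f|\le(4|J|/|Y|)^{p-1}\sup_Y|f|.\tag{1}$$
Also, a set $Y=\{s\in J:|f(s)|\le c\}$ consists of at most $p$ intervals. Hence
$$Y\text{ contains at most }|Y|/\delta+p\text{ points of a grid of spacing }\delta.\tag{2}$$
Note that $w_i(s)/\sqrt T$ is the maximum of $|f(s)|$ over $f=x^\top\beta$ with $\beta^\top A_i\beta\le1$.

(c) Such an $f$ satisfies $|f|\le\sqrt{2/n}$ at $n/2$ or more of the $n$ observation times. By (2), it does so on a subset of $J$ of measure at least $n/(4T)$. Now apply (1).

(b) The constant $f=(1+n_i)^{-1/2}$ gives the lower bound, and $A_i\succeq I$ gives $w_i\le\sqrt{pT}$. The bound $O(\nu_i^{-p})$ follows from (c) with $J=[0,1]$ if $n_i\ge4p$, and from $w_i\le\sqrt{pT}$ otherwise. ∎

### B. Proof of Proposition 1

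On the good event,
$$m_i-3w_i\le L_i\le m_i-w_i,\qquad m_i+w_i\le U_i\le m_i+3w_i.$$
So accepted units lie in $S$, rejected units lie outside $S$, and $S$ is admissible.

Let $a$ minimize $L$ over $S$, and let $z$ maximize $U$ outside $S$. If $L_a>U_z$, no unit is undecided, and (a) and (b) are immediate.

Otherwise, every unit with $U_j<L_a$ lies outside $S\cup\{z\}$, so $a$ is undecided. By symmetry, so is $z$. An undecided $k\notin S$ has $U_k\ge L_a$, and an undecided $i\in S$ has $L_i\le U_z$. Hence
$$0\le m_a-m_k\le6W,\qquad0\le m_i-m_z\le6W.$$
This proves (b). Since $m_z\le m_a$, it also gives $m_i-m_k\le12W$. An admissible set differs from $S$ by at most $M$ such exchanges, and $(S\setminus\{a\})\cup\{k\}$ is admissible. This proves (a).

For (c), Lemma 1(b) gives $U_i\ge m_i+\nu_i^{-1/2}\ge m_j$. Rejecting $i$ would require $M$ units strictly better than $j\in S$, which is impossible. ∎

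### C. Proof of Theorem 1

The complement of the good event contributes $O(1)$ to both expectations, so assume the good event. Since $r\ge(\ln T)^{1/3}$, we may take $r$ larger than any given constant.

Cut $[0,1]$ at the zeros of all differences $\mu_i-\mu_j$ that are not identically zero. This gives $O(1)$ intervals, called *phases*. In each phase $I$, fix a set $S_I$ that is optimal throughout. A cycle belongs to the phase in which it starts, taking the later phase at a cut point.

A *batch* is a maximal run of cycles with no synchronization inside it and one at its end. Thus $C(T)$ is the number of batches.

**Step 1: charging a batch to a pair.** Apply Proposition 1(b), with $S=S_I$, to each cycle of a batch in which $W>0$. By pigeonhole there are an ordered pair $(i,j)$ and a set $\mathcal S$ of cycle starting times with
$$h\sum_{s\in\mathcal S}w_i(s)\ge r/N^2,\qquad |m_i-m_j|\le6w_i\ \text{ on }\mathcal S.\tag{3}$$
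In each of these cycles, $i$ is monitored and exactly one of $i,j$ lies in the phase's optimal set. Charge the batch to $(i,j)$. Write $\nu$ for the value of $\nu_i$ during the batch, and $X=X_{ij}$.

If $X>0$, then (1) and (2) give $h|\mathcal S|\le4(6\|w_i\|/X)^{1/(p-1)}+ph$. Insert this in (3) and use $ph\|w_i\|\le1$. This yields $X=O(\|w_i\|^p/r)$, so Lemma 1(b) gives
$$X\le\nu^{-p^2}.\tag{4}$$
Call the batch *tied* if $X\le\nu^{-1/2}$.

**Step 2: only $O(1)$ batches are not tied.** Within a cycle, $w_i$ changes by $O(T^{-1/2})$, while $w_i\ge1$. So its value at the observation time is at least half its value at the start of the cycle.

Let $A_i^+$ and $\nu^+$ be the values after the batch. Then $|\mathcal S|\le T\nu^+$. By $\det(I+H)\ge\operatorname{tr}H$ for $H\succeq0$, Cauchy–Schwarz and (3),
$$\frac{\det A_i^+}{\det A_i}\ge\frac1{4T}\sum_{s\in\mathcal S}w_i(s)^2\ge\frac{r^2}{4N^6\nu^+}\ge\frac2{\nu^+}.$$

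Suppose $n\ge1$ untied batches are charged to $(i,j)$. Then $X>1$, and by (4) each of them has $X^{-2}<\nu\le X^{-1/p^2}$. Since $\nu_i$ never decreases, each except the last multiplies $\det A_i$ by at least $2X^{1/p^2}$.

Lemma 1(b) and equivalence of norms give $\lambda_{\min}(A_i)=\Omega(T\nu^{2p})$. So $\det A_i=\Omega(T^pX^{-4p^2})$ at the first of these batches, while $\det A_i=O(T^p)$ always. Therefore $(2X^{1/p^2})^{n-1}=O(X^{4p^2})$, which gives $n=O(1)$.

**Step 3: progress in a tied batch.** Discard the batches that are not contained in one phase, then the first remaining batch of each phase, and then the untied batches. This removes $O(1)$ batches. Call the rest *regular*.

Let a regular batch span $[s_0+d,s_0+d']$, where $s_0$ is the left end of its phase $I$. Every batch lasts at least $r/\sqrt{pT}$, so $d\ge T^{-1/2}$.

One of $i,j$ lies in $S_I$, and $\nu_i$ was at most $\nu$ at all earlier times. By Proposition 1(c), unit $i$ was monitored in every cycle inside $[s_0,s_0+d]$. It therefore has at least $Td/(2N)$ observations there.

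Lemma 1(c) with $J=[s_0,s_0+d']$, together with (3), gives $r=O(d'^{\,p}/d^{\,p-1/2})$. Lemma 1(b) and (3) give $r=O(d'\nu^{-p})$. For large $r$ we conclude that
$$d'\ge d^{1/\gamma},\qquad d'\ge\nu^p,\qquad \nu\le r^{-1/(2p)},\qquad d\le2N\nu\le\sqrt\nu.\tag{5}$$

Say that the batch *covers* the scales $u\in[u_1,u_2)$, where
$$u_1=\max\{d,\nu^{2p}\},\qquad u_2=\min\{d',\nu^{1/4}\}.$$
By (5) and $\gamma\le2$, we have $u_2\ge u_1^{1/\gamma}$.

Give the scales the measure $\pi(du)=du/(u\ln(1/u))$. Each regular batch covers measure at least $\ln\gamma$. All covered scales lie in $[T^{-1/2},r^{-1/(8p)}]$, whose measure is $\ln(\ln T/\ln\rho)+O(1)$. Batches in the same phase cover disjoint sets, because their intervals $[d,d')$ are disjoint.

**Step 4: most scales are covered at most $D$ times.** Call $u$ *exceptional* if some phase length, or some $1/X_{ij}$, lies in $[u^2,u^{1/(4p)}]$. Each of these $O(1)$ numbers makes a set of measure at most $\ln(8p)$ exceptional. An exceptional scale is covered at most once per phase, hence $O(1)$ times.

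Fix a covered scale $u$ that is not exceptional. Call two units *close* if $X_{ij}<u^{-1/(4p)}$. This is equivalent to $X_{ij}\le u^{-2}$, so the triangle inequality makes closeness an equivalence relation.

Let the batches covering $u$ lie in phases $I_1<\dots<I_n$ and be charged to $(i_k,j_k)$. Each phase has length at least $u$, and hence greater than $u^{1/(4p)}$. Each of these batches has
$$u^4\le\nu\le u^{1/(2p)}.\tag{6}$$
Since it is tied, $X_{i_kj_k}\le u^{-2}$, so $i_k$ and $j_k$ are close.

Let $Y_k$ be the set of units close to a member of $S_{I_k}$. It contains $S_{I_k}\cup\{i_k,j_k\}$, so $|Y_1|\ge M+1$.

We claim that $i_k\notin Y_l$ for $l<k$. Otherwise $i_k$ is close to some $j\in S_{I_l}$. By (6), throughout $I_l$,
$$\nu_{i_k}^{-1/2}\ge u^{-1/(4p)}>X_{i_kj}.$$
By Proposition 1(c), unit $i_k$ is then monitored in every cycle inside $I_l$. The batch in $I_k$ would therefore have $\nu\ge u^{1/(4p)}/(2N)>u^{1/(2p)}$, contradicting (6).

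By transitivity, $j_k\notin Y_l$ as well. So each of $Y_2,\dots,Y_n$ contains two new units. Hence $M+1+2(n-1)\le N$, that is, $n\le D$.

Integrating the number of covering batches against $\pi$ gives
$$\#\{\text{regular batches}\}\cdot\ln\gamma\le D\ln\frac{\ln T}{\ln\rho}+O(1).$$
This proves the communication bound.

**Step 5: regret.** The means change by $O(1/T)$ within a cycle. By Proposition 1(a), a cycle costs at most $12M\alpha\sqrt T\,hW(s)+O(1/T)$. The counter never exceeds $r+1$, so
$$R(T)\le12M\alpha\sqrt T\,(r+1)(C(T)+1)+O(1)=O\big(\rho^{1/3}\sqrt{T\ln T}\,\ln\ln T\big).$$
As $\rho\ge\ln T$, this is at most $\rho\sqrt T/2$ for large $T$. ∎

### D. Proof of Lemma 2

Let $\omega$ consist of the seed and all observations up to trial $t_0$. Integrals without a stated variable are over $\omega$, with respect to its law under $(0,0)$. Under $(\theta,\theta')$, its density is a product $\ell_1(\theta)\ell_2(\theta')$ of Gaussian likelihood ratios.

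Given $\omega$, the selections that the server makes as long as it hears nothing are determined. Call them the silent schedule. The event $Z$ occurs exactly when each unit, observing along this schedule, never calls. Given $\omega$, these events are independent across units. Therefore
$$G(\theta,\theta')=\ell_1(\theta)\ell_2(\theta')\,\mathbb P_{\theta,\theta'}(Z\mid\omega)$$
is a function of $(\omega,\theta)$ times a function of $(\omega,\theta')$. It follows that
$$G(\theta,\theta)\,G(\theta',\theta')=G(\theta,\theta')\,G(\theta',\theta).\tag{7}$$

Give trial $t$ the weight $f(t/T)$. Let $\Omega_1$ be the set of $\omega$ for which the silent schedule differs from $S_0\cup\{1\}$ on trials of total weight at least $V/2$. Outside $\Omega_1$, it differs from $S_0\cup\{2\}$ on trials of total weight at least $V/2$.

Let $\theta>\theta'$. Under $(\theta,\theta')$, every set other than $S_0\cup\{1\}$ loses at least $(\theta-\theta')f$. The symmetric statement holds under $(\theta',\theta)$. Hence
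$$\max\Big\{\int_{\Omega_1}G(\theta,\theta'),\ \int_{\Omega_1^c}G(\theta',\theta)\Big\}\le\frac{2R_0}{(\theta-\theta')V}.$$
Every $G$ integrates to at most 1. By (7) and Cauchy–Schwarz on $\Omega_1$ and on its complement,
$$\int\sqrt{G(\theta,\theta)G(\theta',\theta')}\le2\sqrt{\frac{2R_0}{|\theta-\theta'|V}}.\tag{8}$$

Split $[0,1]$ into $k=\max\{1,\lceil\sqrt{\mathcal I}\rceil\}$ equal intervals, and fix one of them, $\Theta$. Put $\ell_\theta=\ell_1(\theta)\ell_2(\theta)$ and $F=\sup_{\theta\in\Theta}\ell_\theta$.

Under $(\theta,\theta)$, the score $\partial_\theta\ln\ell_\theta$ is the sum of $f(t/T)\epsilon_{it}$ over the observations of units 1 and 2. It is a martingale sum with second moment at most $\mathcal I$. Thus $\int|\partial_\theta\ell_\theta|\le\sqrt{\mathcal I}$, and
$$\int F\le1+\sqrt{\mathcal I}/k\le2.$$

Write $\operatorname{avg}$ for averaging over $\Theta$. Since $G(\theta,\theta)\le F$,
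$$\Big(\operatorname{avg}_\theta\mathbb P_{\theta,\theta}(Z)\Big)^2\le\Big(\int\sqrt F\,\operatorname{avg}_\theta\sqrt{G(\theta,\theta)}\Big)^2\le2\operatorname{avg}_{\theta,\theta'}\int\sqrt{G(\theta,\theta)G(\theta',\theta')}.$$
The average of $|\theta-\theta'|^{-1/2}$ is $\frac83\sqrt k$. By (8), the right side is at most $16\sqrt{kR_0/V}$. Take square roots, use $k\le1+\sqrt{\mathcal I}$, and average over the $k$ intervals. ∎

### E. Proof of Theorem 2

If $\rho>T^{1/20}$, then $\Lambda=O(1)$ and there is nothing to prove. Assume otherwise, and put $R_0=\rho\sqrt T$.

**Step 1: the instances.** Let $\eta=T^{-1/(20D)}$, $\tau=T^{-1/10}$, $s_e=(e-1)/D$ and $\lambda_0=0$. For $e=1,\dots,D$ define
$$\lambda_e=\tfrac14\eta^{2(D-e)},\qquad \phi_e(z)=\sum_{k\le e}(\lambda_k-\lambda_{k-1})(z-s_k),\qquad f_e(s)=\frac{(s-s_e)^{p-1}}{\eta\sqrt T}.$$
The line $\phi_e$ has slope $\lambda_e$, and $\|\phi_e\|\le1/4$. For large $T$,
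$$\lambda_e-\lambda_{e-1}\ge T^{-1/10},\qquad \|f_e\|/\lambda_e\le T^{-2/5}.$$

For $\theta\in[0,1]^D$, let
$$g_\theta(s)=s+\sum_e\theta_ef_e(s)/\lambda_e.$$
The instance $\mu^\theta$ has $M-1$ units with mean 1. It has $D$ pairs of units, and both units of pair $e$ have mean $\phi_e(g_\theta(s))$. This uses $M-1+2D\le N$ units, and any remaining unit has mean $-1$. All means lie in the span of $1$ and $g_\theta$, so $\mu^\theta\in\mathcal M_2$.

Fix $e$ and all coordinates of $\theta$ other than $\theta_e$. For $\vartheta,\vartheta'\in[0,1]$, define a *hybrid* instance as follows. Start from $\mu^\theta$ with $\theta_e=0$, and add $\vartheta f_e$ and $\vartheta'f_e$ to the two units of pair $e$. Hybrids lie in $\mathcal M_3$.

In all these instances, the means of pair $k$ are within $O(T^{-2/5})$ of $\phi_k$. For $k\ge2$, the difference $\phi_k-\phi_{k-1}$ is at least $T^{-1/5}$ after time $s_k+\tau$, and at most $-T^{-1/5}$ before time $s_k-\tau$. This has two consequences.

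1. On $[s_e+\tau,s_{e+1}-\tau]$, pair $e$ holds ranks $M$ and $M+1$.
2. A trial before time $s_k-\tau$ that monitors a unit of pair $k$ costs at least $T^{-1/5}/2$. The expected number of such trials is at most $2R_0T^{1/5}$.

**Step 2: $\mu^\theta$ is close to the hybrid $(\theta_e,\theta_e)$.** The two instances differ only in the pairs $k\ne e$. For $k<e$, the means differ by at most $\eta^2\|f_e\|\le\eta/\sqrt T$. For $k>e$, they differ by at most $T^{-2/5}$.

By consequence 2 and the chain rule, the relative entropy between the two histories up to time $s_{e+1}-\tau$ is
$$O(\eta^2)+O(R_0T^{1/5}T^{-4/5})=O(\eta).$$
By Pinsker's inequality, their total variation distance is $O(\sqrt\eta)$.

**Step 3: intervals that must contain a synchronization.** Let $d_0=\eta^{2/(2p-1)}\ge\tau$ and $d_{k+1}=\rho\,d_k^{1/\gamma}$. Solving the recursion gives
$$\ln(1/d_k)\ge\gamma^{-k}\ln(1/d_0)-2p\ln\rho.$$
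Since $\ln(1/d_0)=\Omega(\ln T)$, we have $d_{k+1}\le1/\rho$ for all $0\le k<k^*$, where $k^*=\max\{0,\lfloor\Lambda-c\rfloor\}$ for a suitable constant $c\ge0$.

For such a $k$, apply Lemma 2 to the hybrids and the trials with times in $(s_e+d_k,s_e+d_{k+1}]$. Consequence 1 supplies its ranking hypotheses.

To bound $\mathcal I$, split the earlier trials at time $s_e-\tau$. By consequence 2, those before it contribute $O(R_0T^{1/5}/(\eta^2T))=O(1)$. The others contribute $O(\eta^{-2}d_k^{2p-1})$, and $\eta^{-2}d_k^{2p-1}\ge1$. Since also $d_{k+1}\ge2d_k$,
$$1+\sqrt{\mathcal I}=O\big(\eta^{-1}d_k^{\,p-1/2}\big),\qquad V=\Omega\big(\eta^{-1}\sqrt T\,d_{k+1}^{\,p}\big).$$
Hence $R_0(1+\sqrt{\mathcal I})/V=O(\rho^{1-p})=O(1/\rho)$.

Now draw $\theta$ uniformly from $[0,1]^D$ and run the protocol on $\mu^\theta$. By Lemma 2 and Step 2, the interval contains no synchronization with probability $O(\rho^{-1/4}+\sqrt\eta)$.

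The $Dk^*$ intervals, over all $e$ and $k$, are disjoint. Their number is $O(\ln\ln T)$, while $\rho\ge\ln T$. The average of $\mathbb E\,C(T)$ over $\theta$ is therefore at least $Dk^*-o(1)\ge D\Lambda-O(1)$. This proves (a).

**Step 4: rank one.** Let $f(s)=s^{p-1}$. Give $M-1$ units the mean $f$, two units the means $\theta f$ and $\theta'f$, and the rest the mean zero. These instances lie in $\mathcal M_1$.

Use the same recursion, starting from $d_0=T^{-1/(2p-1)}$. On the interval $(d_k,d_{k+1}]$ we have
$$1+\sqrt{\mathcal I}=O\big(\sqrt T\,d_k^{\,p-1/2}\big),\qquad V=\Omega\big(Td_{k+1}^{\,p}\big).$$
For uniform $\theta=\theta'$, Lemma 2 bounds the probability of silence on each interval by $O(\rho^{-1/4})$. Summing over the $\Lambda-O(1)$ intervals proves (b). ∎

## References

[1] T. Kosolwattana, H. Wang, R. Al Kontar, Y. Lin, "FCOM: A federated collaborative online monitoring framework via representation learning," arXiv:2405.20504, 2024.

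[2] T. Kosolwattana, H. Wang, Y. Lin, "Online modeling and monitoring for dependent dynamic processes under resource constraints," arXiv:2307.14208, 2023.

[3] A. G. Manegueu, A. Carpentier, Y. Yu, "Generalized non-stationary bandits," arXiv preprint, 2021.

[4] S. Jia, Q. Xie, N. Kallus, P. I. Frazier, "Smooth non-stationary bandits," arXiv:2301.12366, 2023.

[5] J. Suk, "Adaptive smooth non-stationary bandits," arXiv:2407.08654, 2024.

[6] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[7] Y. Wang, J. Hu, X. Chen, L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," ICLR, 2020.

[8] C. Li, H. Wang, "Asynchronous upper confidence bound algorithms for federated linear bandits," AISTATS, 2022.

[9] J. He, T. Wang, Y. Min, Q. Gu, "A simple and provably efficient algorithm for asynchronous federated contextual linear bandits," NeurIPS, 2022.

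[10] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg, "Batched bandit problems," Annals of Statistics, 2016.

[11] Z. Gao, Y. Han, Z. Ren, Z. Zhou, "Batched multi-armed bandits problem," NeurIPS, 2019.

[12] Y. Ruan, J. Yang, Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," STOC, 2021.

[13] Z. Zhang, X. Ji, Y. Zhou, "Almost optimal batch-regret tradeoff for batch linear contextual bandits," arXiv:2110.08057, 2021.

[14] Y. Han et al., "Sequential batch learning in finite-action linear contextual bandits," arXiv:2004.06321, 2020.

[15] S. Bubeck, T. Wang, N. Viswanathan, "Multiple identifications in multi-armed bandits," ICML, 2013.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, "An information statistics approach to data stream and communication complexity," Journal of Computer and System Sciences, 2004.

[17] Y. Li, Y. Wang, Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," arXiv:1904.00242, 2019.

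[18] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995, Section 5.1.
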